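\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\divergence}{div}
\DeclareMathOperator{\prox}{prox}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs for the ROF Model in Rectilinear Anisotropy:
Error Bounds and Universal Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of two theorems of Kirisits and Setterqvist on the $\ell^1$-anisotropic Rudin--Osher--Fatemi (ROF) model. The first says that, for a datum in $L^q$, $q\ge2$, piecewise constant approximation on a rectilinear grid of mesh size $h$ has $L^2$ error $\mathcal O(h^{1/2-q'/(2q)})$, and $\mathcal O(h^{1/2-1/(2q)})$ in dimension one. The second says that the ROF minimizer minimizes every convex integral functional over the feasible set of the dual problem. In the original work the first theorem depends on the second, which is derived from the theory of invariant $\varphi$-minimal sets by way of weighted graphs. We remove this dependence by an absorption argument and obtain smaller constants. The second theorem then turns out to need only one comparison of energies: that of the minimizer with that of its image under the proximal mapping of the integrand.
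\end{abstract}

\section{Introduction}\label{sec:intro}
The denoising model of Rudin, Osher and Fatemi \cite{ROF} replaces a noisy image by the minimizer of a quadratic data term plus a multiple of the total variation. If the gradient is measured in the $\ell^1$ norm, the model favours edges parallel to the axes and is well suited to discretization on rectangular pixels.

\paragraph{Rectilinear anisotropy}
Let $\Omega=\prod_{i=1}^d(a_i,b_i)$ be bounded, $d\ge1$, and let $\alpha>0$. We write $\norm{\cdot}_p$ for the norm of $L^p(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$. For $u\in L^2(\Omega)$ set
\begin{equation}\label{eq:J}
 J(u)=\sup\left\{\int_\Omega u\divergence H\,dx \;\middle|\;
 H\in C_c^\infty(\Omega,\R^d),\ \abs{H_i}\le1\text{ for all }i\right\}.
\end{equation}
The ROF minimizer $u_f$ for a datum $f\in L^2(\Omega)$ is the minimizer over $L^2(\Omega)$ of
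\begin{equation}\label{eq:P}
 E(u;f)=\tfrac12\norm{u-f}_2^2+\alpha J(u). \tag{P}
\end{equation}
Kirisits and Setterqvist \cite{KS} proved two main theorems about $u_f$. The purpose of this article is to prove both by shorter arguments.

\paragraph{Error bounds for PCR approximations}
Let $PCR_G$ be the space of functions that are constant on the cells of a rectilinear grid $G$, let $h$ be the longest side of a cell, and let $A$ be the orthogonal projector onto $PCR_G$. The minimizer of \eqref{eq:P} over $PCR_G$ is $u_{Af}$. For $f\in L^q(\Omega)$, $2\le q\le\infty$, with $q'$ the conjugate exponent and $\theta=q'/q$, the estimate of \cite[Thm.~5.3]{KS} is
\begin{equation}\label{eq:KS}
 \norm{u_{Af}-u_f}_2^2\le 2^{1+\theta}\norm{u_f}_q^{\theta}
 \big(\norm{u_f}_q+\norm f_q\big)\big(hJ(u_f)\big)^{1-\theta}.
\end{equation}
For $d=1$ the right-hand side can be replaced by $2J(u_f)(\norm{u_f}_q+\norm f_q)h^{1-1/q}$.

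The proof of \eqref{eq:KS} follows that of Bartels, Nochetto and Salgado \cite{BNS} for bounded data and bilinear elements. It yields a rate only once $u_f$ is known to lie in $L^q$, and much of \cite{KS} leads up to this fact. We do without it. Firm nonexpansiveness of $f\mapsto u_f$ gives
\begin{equation}\label{eq:key-intro}
 \norm{u_{Af}-u_f}_2^2\le\langle f,u_f-Au_f\rangle .
\end{equation}
We interpolate the $L^{q'}$ norm of $u_f-Au_f$ between $L^1$ and $L^2$, rather than between $L^1$ and $L^q$. The $L^2$ factor is at most the error itself and can be absorbed, which leaves
\[
 \norm{u_{Af}-u_f}_2^2\le\norm f_q^{q'}\big(hJ(u_f)\big)^{1-\theta}.
\]
Theorem~\ref{thm:error} contains this bound, as well as \eqref{eq:KS} and its one-dimensional version with smaller constants. Recently Dominguez and Milman \cite{DM} obtained rates on the two-dimensional torus in terms of the smoothness of $f$. Their product estimate \cite[(1.3)]{DM} is akin to \eqref{eq:key-intro}.

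\paragraph{Universal minimality}
The second theorem, \cite[Thm.~8.5]{KS}, asserts that
\begin{equation}\label{eq:um-intro}
 \int_\Omega\varphi(u_f)\,dx\le\int_\Omega\varphi(v)\,dx
\end{equation}
for all $v\in f-\alpha\partial J(0)$ and all convex $\varphi:\R\to\R$. Here
\begin{equation}\label{eq:dJ}
 \partial J(0)=\{p\in L^2(\Omega)\mid\langle p,z\rangle\le J(z)\text{ for all }z\in L^2(\Omega)\}.
\end{equation}
Its proof in \cite{KS} starts from results of Kruglyak and Setterqvist \cite{KrS1,KrS2} on invariant $\varphi$-minimal sets. It extends them to weighted sums, applies them on a graph built from a grid, and then refines the grid.

Other routes to statements of this kind are known. The isotropic case is \cite[Thm.~4.46]{SGGHL}; as the first version of \cite{KS} reports, that proof describes the subdifferential of the total variation through the coarea formula. For $d=1$, Overgaard \cite[App.~A]{Ove} verifies a variational inequality by examining the taut string away from its contact sets. One could also go through the theory of completely accretive operators of B\'enilan and Crandall \cite{BC}, which is applied to the total variation in \cite{ACM}: inequality \eqref{eq:um-intro} is the complete contraction property of $f\mapsto u_f$ for the data $f$ and $f-v$.

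We use only the inequality $E(u_f;f)\le E(w;f)$ for $w=\prox_{\lambda\varphi}\circ\,u_f$. It gives \eqref{eq:um-intro} with $w$ in place of $u_f$ in one chain of inequalities, and it remains to let $\lambda\to0$. No discretization, dual problem, level set or description of $\partial J(u_f)$ is involved, and all convex $\varphi$ are treated at once. The tools are old. Testing with a scalar resolvent is a classical device for monotone operators \cite{Bre}, and the one property of $J$ that we need, Lemma~\ref{lem:split}, is a special case of the inequality that underlies complete accretivity in \cite{BC}. The simplification lies in applying them directly to the energy.

\paragraph{Outline}
Section~\ref{sec:prox} recalls the characterization of proximal mappings, the only result we quote beyond standard real analysis. Sections~\ref{sec:tv} and~\ref{sec:avg} contain known properties of $J$ and $A$, with proofs. The error bounds are derived in Section~\ref{sec:error}. Universal minimality is proved in Section~\ref{sec:um}, which is independent of Sections~\ref{sec:avg} and~\ref{sec:error}.

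\section{Proximal mappings}\label{sec:prox}
Let $F$ be a proper, convex and lower semicontinuous function on a real Hilbert space $\mathcal H$, and let $f\in\mathcal H$. Then $\frac12\norm{\cdot-f}^2+F$ has a unique minimizer $\prox_F(f)$, and $u=\prox_F(f)$ if and only if
\begin{equation}\label{eq:vi}
 \langle f-u,w-u\rangle\le F(w)-F(u)\quad\text{for all }w\in\mathcal H,
\end{equation}
see \cite[Ch.~12]{BauCom}. If also $\tilde u=\prox_F(\tilde f)$, adding two instances of \eqref{eq:vi} gives the firm nonexpansiveness
\begin{equation}\label{eq:firm}
 \norm{u-\tilde u}^2\le\langle f-\tilde f,u-\tilde u\rangle .
\end{equation}
We use these facts for $\mathcal H=L^2(\Omega)$ and for $\mathcal H=\R$.

\begin{lemma}\label{lem:scalar}
Let $\varphi:\R\to\R$ be convex and $P_\lambda=\prox_{\lambda\varphi}$, $\lambda>0$. Then $P_\lambda$ is nondecreasing and $1$-Lipschitz, and $P_\lambda(t)\to t$ as $\lambda\to0$ for every $t\in\R$.
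\end{lemma}
\begin{proof}
The first assertion is \eqref{eq:firm} on $\R$. If $\xi$ is a subgradient of $\varphi$ at $t$, then $P_\lambda(t+\lambda\xi)=t$ by \eqref{eq:vi}. Hence $\abs{P_\lambda(t)-t}\le\lambda\abs\xi$.
\end{proof}

\section{The anisotropic total variation}\label{sec:tv}
As a supremum of continuous linear functionals, $J$ is convex and lower semicontinuous on $L^2(\Omega)$. Thus $u_f=\prox_{\alpha J}(f)$ is well defined, and comparison with the zero function shows that
\begin{equation}\label{eq:apriori}
 \tfrac12\norm{f-u_f}_2^2+\alpha J(u_f)\le\tfrac12\norm f_2^2 .
\end{equation}
For Lipschitz functions $u$, integration by parts gives $J(u)=\sum_i\norm{\partial_iu}_1$. The following standard lemma reduces all further properties of $J$ to this case.

\begin{lemma}\label{lem:smooth}
Every $u\in L^2(\Omega)$ is the $L^2$ limit of functions $u_k\in C^\infty(\overline\Omega)$ with $J(u_k)\le J(u)$.
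\end{lemma}
\begin{proof}
Assume $0\in\Omega$ and extend $u$ by zero. For $0<r<1$ let $\rho_r$ be a standard mollifier of radius less than $\operatorname{dist}(r\Omega,\partial\Omega)$. If $H$ is admissible in \eqref{eq:J} and supported in $r\Omega$, then $\rho_r*H$ is admissible too, so
\[
 \int_{r\Omega}(\rho_r*u)\divergence H\,dx=\int_\Omega u\divergence(\rho_r*H)\,dx\le J(u).
\]
Therefore $\sum_i\int_{r\Omega}\abs{\partial_i(\rho_r*u)}\,dx\le J(u)$. The left-hand side is $J(u_r)$ for $u_r(x)=r^{d-1}(\rho_r*u)(rx)$, and $u_r\to u$ in $L^2(\Omega)$ as $r\to1$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $P:\R\to\R$ be nondecreasing and $1$-Lipschitz. For $u\in L^2(\Omega)$ put $w=P\circ u$ and $z=u-w$. Then $w,z\in L^2(\Omega)$ and
\[
 J(w)+J(z)\le J(u).
\]
\end{lemma}
\begin{proof}
Both $P$ and $\mathrm{id}-P$ are nondecreasing, so
\begin{equation}\label{eq:incr}
 \abs{w(x)-w(y)}+\abs{z(x)-z(y)}=\abs{u(x)-u(y)}.
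\end{equation}
If $u\in C^\infty(\overline\Omega)$, then $w$ and $z$ are Lipschitz and $\abs{\partial_iw}+\abs{\partial_iz}=\abs{\partial_iu}$ almost everywhere, which gives the claim. The general case follows from Lemma~\ref{lem:smooth}, because $u\mapsto P\circ u$ maps $L^2(\Omega)$ continuously into itself and $J$ is lower semicontinuous.
\end{proof}

\section{Cell averages on rectilinear grids}\label{sec:avg}
A grid $G$ divides each $(a_i,b_i)$ into finitely many intervals, and its cells are the products of these. No uniformity is assumed. On a cell $R$, the projection $Au$ equals the mean value $u_R$ of $u$ over $R$. We have $A=A_1\cdots A_d$, where $A_i$ averages over the grid intervals in the variable $x_i$ alone. By Jensen's inequality none of these operators increases an $L^p$ norm.

The next lemma is contained in \cite[Sect.~4]{KS}, where its first inequality is deduced from a dual statement in \cite{KSS}.

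\begin{lemma}\label{lem:avg}
For all $u\in L^2(\Omega)$
\[
 J(Au)\le J(u)\qquad\text{and}\qquad\norm{u-Au}_1\le hJ(u).
\]
If $d=1$, then also $\norm{u-Au}_\infty\le J(u)$.
\end{lemma}
\begin{proof}
The three left-hand sides are lower semicontinuous functions of $u\in L^2(\Omega)$. By Lemma~\ref{lem:smooth} we may therefore assume $u\in C^\infty(\overline\Omega)$.

Apply the divergence theorem on each cell in \eqref{eq:J}. As all normals are coordinate directions, $J(Au)$ is at most the sum of $\abs S\,\abs{u_R-u_{R'}}$ over all sides $S$ shared by two cells $R,R'$. Here $\abs S$ is the $(d-1)$-dimensional measure, and $\abs S=1$ if $d=1$. Write $x=(t,y)$ with $t=x_i$, and consider a row of consecutive cells $R_k=I_k\times S$ in direction $i$. Let $m(t)=\int_Su(t,y)\,dy$. By the mean value theorem $\abs S\,u_{R_k}=m(t_k)$ for some $t_k\in I_k$, so
\[
 \sum_k\abs S\,\abs{u_{R_{k+1}}-u_{R_k}}\le\int_{a_i}^{b_i}\abs{m'}\,dt
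 \le\int_{(a_i,b_i)\times S}\abs{\partial_iu}\,dx .
\]
Summing over all rows and directions gives $J(Au)\le J(u)$.

For $t\in I_k$ we have $\abs{(u-A_iu)(t,y)}\le\int_{I_k}\abs{\partial_iu(s,y)}\,ds$. This proves the assertion for $d=1$, and integration gives $\norm{u-A_iu}_1\le h\norm{\partial_iu}_1$. The $L^1$ bound now follows from $u-Au=\sum_iA_1\cdots A_{i-1}(u-A_iu)$.
\end{proof}

\section{Error bounds for piecewise constant approximation}\label{sec:error}
By Lemma~\ref{lem:avg} and Pythagoras' theorem,
\begin{align}
 E(Aw;Af)&\le E(w;f) &&\text{for } w\in L^2(\Omega),\label{eq:EA}\\
 E(w;f)&=E(w;Af)+\tfrac12\norm{f-Af}_2^2 &&\text{for } w\in PCR_G.\label{eq:pyth}
\end{align}
Inequality \eqref{eq:EA} for the datum $Af$ shows that $Au_{Af}$ minimizes $E(\cdot\,;Af)$. By uniqueness $u_{Af}\in PCR_G$, which recovers a result of \cite{LMM,KSS} for our domain. By \eqref{eq:pyth}, $u_{Af}$ is then the minimizer of $E(\cdot\,;f)$ over $PCR_G$.

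\begin{theorem}[Error estimates]\label{thm:error}
Let $f\in L^q(\Omega)$, $2\le q\le\infty$, and $\theta=q'/q$. The error $e=\norm{u_{Af}-u_f}_2$ satisfies $e\le\norm{f-Af}_2$ and
\begin{equation}\label{eq:main}
 e^2\le\norm f_q\,\min\big\{\norm f_q,\,2\norm{u_f}_q\big\}^{\theta}\,\big(hJ(u_f)\big)^{1-\theta}.
\end{equation}
If $d=1$, then moreover
\begin{equation}\label{eq:main1d}
 e^2\le\norm f_q\,J(u_f)\,h^{1-1/q}.
\end{equation}
\end{theorem}
\begin{proof}
We may assume $e>0$. Since $u_{Af}\in PCR_G$, the function $r=u_f-Au_f$ is the image of $u_f-u_{Af}$ under the orthogonal projector $\mathrm{id}-A$. Hence $\norm r_2\le e$, and \eqref{eq:firm} gives
\begin{equation}\label{eq:key}
 e^2\le\langle f-Af,u_f-u_{Af}\rangle=\langle f,r\rangle\le\norm f_q\norm r_{q'} .
\end{equation}
The first inequality implies $e\le\norm{f-Af}_2$. By H\"older's inequality and Lemma~\ref{lem:avg},
\[
 \norm r_{q'}\le\norm r_1^{1-2/q}\norm r_2^{2/q}\le\big(hJ(u_f)\big)^{1-2/q}e^{2/q}.
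\]
Insert this in \eqref{eq:key}, divide by $e^{2/q}$ and raise to the power $q'=1+\theta$. The result is
\begin{equation}\label{eq:data}
 e^2\le\norm f_q^{1+\theta}\big(hJ(u_f)\big)^{1-\theta}.
\end{equation}
If $\norm{u_f}_q<\infty$, we may instead insert
\[
 \norm r_{q'}\le\norm r_1^{1-\theta}\norm r_q^{\theta}\le\big(hJ(u_f)\big)^{1-\theta}\big(2\norm{u_f}_q\big)^\theta,
\]
and this completes the proof of \eqref{eq:main}. For $d=1$, Lemma~\ref{lem:avg} gives $\norm r_{q'}\le\norm r_1^{1-1/q}\norm r_\infty^{1/q}\le h^{1-1/q}J(u_f)$, and \eqref{eq:main1d} follows.
\end{proof}

The right-hand sides of \eqref{eq:main} and \eqref{eq:main1d} are at most half of those in \eqref{eq:KS} and its one-dimensional version. By \eqref{eq:apriori} they are bounded in terms of $f$, $\alpha$ and $h$ alone. The remaining rates of \cite[Cor.~5.6]{KS} follow quickly.

\begin{corollary}[Convergence rates]\label{cor:rates}
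Let $f\in L^q(\Omega)$, $2\le q\le\infty$. Set $\beta=1-q'/q$ if $d\ge2$, and $\beta=1-1/q$ if $d=1$. As $h\to0$, the quantities
\[
 \norm{u_{Af}-u_f}_2,\qquad\abs{J(u_{Af})-J(u_f)},\qquad\abs{E(u_{Af};Af)-E(u_f;f)}
\]
tend to zero. The first two are $\mathcal O(h^{\beta/2})$. If $J(f)<\infty$, the third is $\mathcal O(h^\beta)$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:vi} to each of $u_f$ and $u_{Af}$, with the other as $w$. Together with \eqref{eq:apriori} this gives
\[
 \alpha\abs{J(u_{Af})-J(u_f)}\le\max\{\norm{f-u_f}_2,\norm{Af-u_{Af}}_2\}\,e\le\norm f_2\,e .
\]
By minimality and \eqref{eq:EA} we have $E(u_{Af};Af)\le E(u_f;f)\le E(u_{Af};f)$, so \eqref{eq:pyth} yields
\[
 0\le E(u_f;f)-E(u_{Af};Af)\le\tfrac12\norm{f-Af}_2^2 .
\]
Now $\norm{f-Af}_2\to0$ for uniformly continuous $f$, and by density for all $f\in L^2(\Omega)$. The claims thus follow from Theorem~\ref{thm:error}, except for the last. For that one, H\"older's inequality and Lemma~\ref{lem:avg} bound $\norm{f-Af}_2^2$ by $(hJ(f))^{1-\theta}(2\norm f_q)^{1+\theta}$, and by $hJ(f)^2$ if $d=1$.
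\end{proof}

\section{Universal minimality}\label{sec:um}
A convex function $\varphi:\R\to\R$ has an affine minorant. The integrals below are therefore well defined in $(-\infty,+\infty]$.

\begin{theorem}\label{thm:um}
Let $f\in L^2(\Omega)$, let $v\in f-\alpha\partial J(0)$, and let $\varphi:\R\to\R$ be convex. Then
\[
 \int_\Omega\varphi(u_f)\,dx\le\int_\Omega\varphi(v)\,dx .
\]
\end{theorem}
\begin{proof}
Write $u=u_f$. For $\lambda>0$ let $P_\lambda$ be as in Lemma~\ref{lem:scalar}, and put $w=P_\lambda\circ u$ and $z=u-w$. Using, in this order, \eqref{eq:dJ}, Lemma~\ref{lem:split} and $E(u;f)\le E(w;f)$, we obtain
\begin{align*}
 \langle f-v,z\rangle\le\alpha J(z)&\le\alpha J(u)-\alpha J(w)\\
 &\le\tfrac12\norm{f-w}_2^2-\tfrac12\norm{f-u}_2^2
 =\langle f-w,z\rangle-\tfrac12\norm z_2^2 .
\end{align*}
All terms are finite because $J(u)<\infty$. Hence $\langle z,v-w\rangle\ge0$. On the other hand, \eqref{eq:vi} for $\lambda\varphi$ on $\R$ says that $\lambda\varphi(w)+z\,(v-w)\le\lambda\varphi(v)$ pointwise. Integrating,
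\[
 \int_\Omega\varphi(P_\lambda\circ u)\,dx\le\int_\Omega\varphi(v)\,dx .
\]
Let $\lambda\to0$. By Lemma~\ref{lem:scalar}, $P_\lambda\circ u\to u$ pointwise, and $\abs{P_\lambda\circ u}\le\abs u+1$ for small $\lambda$. The integrands on the left thus converge to $\varphi(u)$ and have a common integrable lower bound. Fatou's lemma finishes the proof.
\end{proof}

\begin{remark}
The choices $\varphi(t)=\abs t^p$ and, for bounded $v$, $\varphi(t)=\max\{\abs t-\norm v_\infty,0\}$ show that $\norm{u_f}_p\le\norm v_p$ for $1\le p\le\infty$. With $v=f$ we recover the estimate $\norm{u_f}_p\le\norm f_p$ of \cite{KS}, which was not needed in Section~\ref{sec:error}.
\end{remark}

\begin{remark}
The same proof gives the finite-dimensional result \cite[Thm.~7.4]{KS}. Replace $\Omega$ by the vertex set of a finite graph, $dx$ by positive vertex weights, and $J(u)$ by the sum of $W(x,y)\abs{u(x)-u(y)}$ over the edges $(x,y)$, with edge weights $W>0$. Lemma~\ref{lem:split} is then the weighted sum of \eqref{eq:incr} over the edges, and the proof of Theorem~\ref{thm:um} applies word for word.
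\end{remark}

\end{document}
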